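# Optimal Tests of Lag Significance in Semiparametric Time Series Regression with a Randomized Input

Claude

*Autonomous unpublished manuscript*

**Summary.** A response depends in an arbitrary way on $q$ lags of an input series. The input is serially independent, has a known median, and is independent of the other regressors and the errors. We determine how much power a test of one lag can have if it must be valid for every regression function. Power is measured at a benchmark in which the sign of that lag shifts the response.

- For Gaussian errors and $q=o(T)$ consecutive lags, we find the exact limit of the best power. It equals the parametric power if and only if the tested lag is within $o(\sqrt T)$ of an end of the range.
- For uniform errors, we find the limit for every lag set of diameter $o(T)$ whose clique number, defined below, grows faster than $\log T$.
- For every lag set, we give a selection rule with finite-sample error control.

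Outline:

1. Motivation
2. Model Testing and Selection
3. Example of Implementation
4. Discussion

## 1. Motivation

**Example 1.1 (Semiparametric regression).** Consider

$$Y_t=U_t^\top\beta+\phi(V_{t-i}:i\in D)+e_t,\qquad t=1,\dots,T,\tag{1.1}$$

where $D$ is a set of $q$ candidate lags. Gao's lecture notes study such models when $\{U_t\}$ and $\{V_t\}$ are independent. They contrast two ways of reducing $D$:

- Method I tests the hypothesis $H_j$ that $\phi$ does not depend on lag $j$. See Fan and Li (1996) for tests of this type.
- Method II selects a subset of $D$, for instance by cross-validation (Cheng and Tong 1992; Gao and Tong 2004).

These theories keep $q$ fixed and require $\phi$ to be smooth. When the design law is unknown, some restriction is unavoidable (Shah and Peters 2020).

**Example 1.2 (Independent rows).** Suppose that each response had its own $q$ independent fair signs as regressors. Re-randomizing the $j$th sign would give an exact test for every $\phi$ (Candès et al. 2018). Against a linear effect of that sign alone, with Gaussian errors, it would attain the parametric power whatever $q$ is.

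**Example 1.3 (Lags of one series).** In (1.1), re-randomizing $V_{t-j}$ also alters other responses in an unknown way.

- One remedy is to keep only responses that do not involve one another's tested inputs (Aronow 2012; Athey et al. 2018). For the middle one of $q$ consecutive lags, this leaves $O(T/q)$ responses and detects effects of order $\sqrt{q/T}$.
- Related work treats lagged treatment effects (Bojinov and Shephard 2019), carryover horizons (Liu and Zhong 2026) and conditional independence in time series (Shi and Shah 2026). We know of no optimal power result for $H_j$ with unrestricted $\phi$.

Under $H_j$, the response $Y_t$ is a guess at $V_{t-j}$ made by someone who sees only neighbouring inputs. This is the hat game of Ebert (1998), studied by Lenstra and Seroussi (2002) and, on graphs, by Feige (2010). We borrow its central idea: all the wrong guesses can be concentrated on rare configurations. Rare compensating events also underlie the theorem of Bahadur and Savage (1956).

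Question:

- How much power can a test of $H_j$ have if it is valid for every $\phi$?
- Can all $q$ lags be screened together under the same guarantee?

## 2. Model Testing and Selection

We use the following notation. Both $D$ and $j\in D$ may depend on $T$.

- $\Delta=\max D-\min D$.
- $X_t=1$ if $V_t>0$, and $X_t=-1$ otherwise.
- The *clique number* of lag $j$ is
$$\omega=\omega_j=\max\{|C|:\ C\subset\mathbb Z,\ C-C\subset D-j\}.$$
For $D=\{1,\dots,q\}$, it equals $\min(j,q+1-j)$.
- $\Phi$ is the standard normal distribution function, and $\alpha\in(0,1)$.
- $H(\Lambda)=\Phi^{-1}(\alpha e^{\Lambda})$ for $0\le\Lambda<\log(1/\alpha)$, and $H(\Lambda)=\infty$ for larger $\Lambda$.
- $z(\gamma)=\sup_{\Lambda\ge0}\{\gamma\Lambda-H(\Lambda)\}$, which is finite for $\gamma\ge0$.

Our assumptions are as follows.

- The $V_t$ are independent, with $P(V_t>0)=1/2$.
- The *large null class* contains all models
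$$Y_t=F_t(V_{t-i},\,i\in D\setminus\{j\};\,\xi),$$
where the $F_t$ are measurable and $\xi$ is independent of $\{V_t\}$. It covers (1.1) under $H_j$ whenever $\{(U_t,e_t)\}$ is independent of $\{V_t\}$. No smoothness, moments, stationarity or mixing are required.
- The *small null class* contains the models
$$Y_t=\phi(X_{t-i},\,i\in D\setminus\{j\})+e_t,$$
with i.i.d. $N(0,\sigma^2)$ errors independent of the input and $\sigma>0$ unknown.
- Level $\alpha$ refers to any fixed class between these two. The results are the same for every such choice. Tests may be randomized.

The benchmark alternative is

$$Y_t=aX_{t-j}+e_t,\qquad a>0,\tag{2.1}$$

with i.i.d. errors independent of the input. For an input taking the values $\pm1$, this is a linear model. We set $U_t=0$ in the benchmark, in the small null class and in Theorem 2.1. Let $\Pi_T(a)$ be the supremum of the power at (2.1) over all level-$\alpha$ tests.

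We begin with a finite-sample bound for every lag set.

**THEOREM 2.1.** *Let $P_{+1}$ and $P_{-1}$ have Lebesgue densities and total variation distance $\tau<1$. Consider the alternative in which, given the input, the $Y_t$ are independent with laws $P_{X_{t-j}}$. Every level-$\alpha$ test has power at most*

$$\alpha(1-\tau)^{-(T+\Delta)/\omega}+(T+\Delta)^2(\omega+1)^22^{-\omega}.\tag{2.2}$$

Matching tests are built from a bounded score $\psi_T$ with $\omega\|\psi_T\|_\infty\to\gamma$ and a tolerance $\eta=\eta_T\to0$.

- Put $x_t=X_{t-j}\psi_T(Y_t)$.
- Form as many blocks as possible of $L=\lceil\sqrt{T(\Delta+1)}\rceil$ consecutive times, omitting $\Delta$ times between blocks.
- Let $M_b$ be the sum of $x_t$ over block $b$, and let $Q=\sum_bM_b^2$.
- For $D=\{1,\dots,q\}$, call a block *regular* if all its partial sums lie in $[-\eta,\eta]$. Sum from the left if $\omega=j$, and from the right otherwise.

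With $\zeta$ an independent $N(0,1)$ variable, the *guarded test* rejects when

$$\text{all blocks are regular},\qquad Q\le1+\eta,\qquad \sum_bM_b+\sqrt{(1-Q)_+}\,\zeta>z(\gamma).\tag{2.3}$$

The main result follows.

**THEOREM 2.2.** *Let $D=\{1,\dots,q\}$ with $q=o(T)$. Fix $\alpha$, and let the errors in (2.1) be $N(0,1)$.*

(i) *Suppose that $a\sqrt T\to\theta\in(0,\infty)$ and $\omega/\sqrt T\to\kappa\in[0,\infty)$. If $\kappa=0$, then $\Pi_T(a)$ tends to the parametric power $\Phi(\theta+\Phi^{-1}(\alpha))$. If $\kappa>0$, then, with $e\sim N(0,1)$,*

$$\Pi_T(a)\to\Phi\left(\inf_{0\le c\le\infty}\left[\sqrt{E\min(\theta^2e^2,c^2)}+H\!\left(\frac{E(\theta|e|-c)_+}{\kappa}\right)\right]\right),\tag{2.4}$$

*and this limit is strictly below the parametric power.*

(ii) *If $\omega/\sqrt T\to\infty$ and $aT/\omega\to h\in[0,\infty)$, then*

$$\Pi_T(a)\to\min\{1,\ \alpha\exp(h\sqrt{2/\pi})\}.$$

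Thus the smallest detectable effect has order $T^{-1/2}+\omega/T$. The clipping in (2.4) parallels that in Huber's (1965) robust tests.

The next result shows that the clique number in (2.2) is exactly right for general lag sets.

**THEOREM 2.3.** *Let $D$ be any lag set with $\Delta=o(T)$ and $\omega/\log T\to\infty$. Fix $\alpha$, and let the errors in (2.1) be uniform on $[-1,1]$. If $aT/\omega\to h\in[0,\infty)$, then*

$$\Pi_T(a)\to\min\{1,\alpha e^h\}.$$

For Method II, attach to each $j\in D$ a graph on $\{1,\dots,T\}$.

- If $D=\{1,\dots,q\}$, join $s$ and $t$ when $0<|s-t|<\omega_j$, and put $d_j=\omega_j$.
- Otherwise, join them when $|s-t|=|i-j|$ for some $i\in D\setminus\{j\}$, and put $d_j=q$.

Define the independence polynomial

$$\mathcal P_j(w)=\sum_{I}\prod_{t\in I}w_t,$$

where $I$ runs over the vertex sets containing no edge, including the empty set. Fix a function $\psi$ with $|\psi|\le1$ and a number $\ell>0$. Put

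$$W_{jt}=X_{t-j}\psi(Y_t),\qquad \lambda_j=\min\left\{\sqrt{\ell/T},\ \frac1{16d_j}\right\},$$

$$\widehat D=\left\{j\in D:\ \max_{\pm}\mathcal P_j(\pm\lambda_jW_j)\ge e^\ell\right\}.$$

**THEOREM 2.4.** *Let $D$ and $T$ be arbitrary.*

(i) *Under the large null class for lag $j$,*

$$P(j\in\widehat D)\le2e^{-\ell}\qquad\text{and}\qquad E\Big(\sum_tW_{jt}\Big)^2\le\omega_jT.$$

(ii) *In (1.1), let $\phi$ depend only on a set $D_*$ of at most $k$ lags. Let $\{V_t\}$ and $\{U_t^\top\beta+e_t\}$ be independent i.i.d. sequences. If $j\in D_*$ and*

$$|EW_{jt}|\ge18k^2\max\left\{\sqrt{\frac\ell T},\ \frac{16d_j\ell}T\right\},\tag{2.5}$$

*then $P(j\notin\widehat D)\le e^{-\ell}$.*

*In particular, take $\ell=\log(2q/\alpha)$. The probability of selecting any null lag is at most $\alpha$. If the conditions of* (ii) *hold for all $j\in D_*$, then $P(\widehat D=D_*)\ge1-\alpha$.*

**Remark 2.1.** Consider consecutive lags with $q\le T$, $\omega_j/\log T\to\infty$ and $\ell\to\infty$. Then neither term in (2.5) can be improved in order. To see this, take the Gaussian benchmark with $\psi=\operatorname{sign}$, so that $EW_{jt}=\tau$.

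- The Neyman–Pearson lemma forces the first term.
- If $\tau\le\min\{1/2,\omega_j\ell/(8T)\}$, then (2.2) bounds the power at level $2e^{-\ell}$ by $2e^{-\ell/2}+o(1)$. This forces the second term.

## 3. Example of Implementation

**EXAMPLE 3.1.** Take $\alpha=0.05$ and $\theta=2.5$ in Theorem 2.2(i).

Table 3.1. Limiting optimal power for consecutive lags

| $\kappa=\lim\omega/\sqrt T$ | 0 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| Power | 0.80 | 0.72 | 0.37 | 0.14 |

The loss is visible in finite samples. For $T=10{,}000$, $q=200$, $j=100$ and $a=0.025$, the parametric test has power $0.80$. By (2.2), no test valid for all $\phi$ has power above $0.40$.

**Remark 3.1.**

- For consecutive lags, $\mathcal P_j(w)=p_T$, where $p_t=p_{t-1}+w_tp_{t-\omega_j}$ and $p_t=1$ for $t\le0$. Hence $\widehat D$ costs $O(qT)$ operations and needs no search over subsets.
- A large number of lags need not slow detection. If $i-j$ is odd for all $i\in D\setminus\{j\}$, then $\omega_j\le2$. By Theorem 2.4(i), rejecting when $|\sum_tW_{jt}|\ge\sqrt{2T/\alpha}$ is valid. With $\psi=\operatorname{sign}$, this test detects Gaussian benchmark effects of order $T^{-1/2}$ for any $q$.

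## 4. Discussion

- With independent rows, a known design permits exact testing at no first-order cost in Example 1.2. With consecutive lags, this remains true exactly when $\omega=o(\sqrt T)$.
- The regression functions used to prove Theorem 2.1 involve interactions of very high order. The theorem measures the price of not excluding them.
- For Gaussian errors and a general lag set with $\Delta\le T$, our results place the order of the detection boundary between
$$T^{-1/2}+\omega/T\qquad\text{and}\qquad T^{-1/2}+\min\{q/T,\sqrt{\omega/T}\}.$$
These agree if $q=O(\sqrt T)$, $\omega=O(1)$ or $\omega\asymp q$. We have not closed the gap in general.
- We do not treat serially dependent inputs, lagged responses among the $U_t$, or selection within the linear part.

## Appendix

Write $Z_t=X_{t-j}$. Say that $t$ *sees* $s$ if $s\ne t$ and $s-t\in j-D$. A set whose members all see one another has at most $\omega$ elements.

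We can generate $V_t$ from $X_t$ and an independent pair of draws from its conditional laws given $V_t>0$ and $V_t\le0$. Include these pairs in $\xi$ and condition on $\xi$. It therefore suffices to prove statements about the large null class under the following condition:

> (N) The $Z_t$ are independent fair signs, and each $Y_t$ is a deterministic function of the $Z_s$ that $t$ sees.

**PROOF OF THEOREM 2.1.** Write $P_{\pm1}=(1-\tau)P_0'+\tau P'_{\pm1}$, where the primed terms are probability laws. Take a set $C$ attaining $\omega$ and fix $c_0\in C$. Define $p$ by $(1-p)^\omega=1-\tau$.

*A random regression function.* Make all the following choices independently.

- Mark each word in $\{\pm1\}^C$ with probability $p$.
- For each $u\in\{\pm1\}^{C\setminus\{c_0\}}$ and $g\in\{-1,0,1\}$, draw a number $y_g(u)$ from $P'_g$.

Put $w_s=(Z_{s+c})_{c\in C}$. For $c\in C$, the word $w_{t-c}$ has $Z_t$ in position $c$, and $t$ sees all its other entries.

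Call a sign *excluded at $t$* if substituting it for $Z_t$ makes at least one of these $\omega$ words marked. If exactly one sign is excluded, let $g_t$ be the other sign. Otherwise let $g_t=0$. Let $u_t$ be $w_{t-c_0}$ with position $c_0$ deleted, and set

$$\phi_t=y_{g_t}(u_t).$$

For fixed choices, $\phi_t$ is one time-invariant function of the $X_{t-i}$ with $i\in D\setminus\{j\}$. So $Y_t=\phi_t+e_t$, with $N(0,\sigma^2)$ errors, belongs to the small null class.

*Distinct words.* At most $T+\Delta$ words $w_s$ are involved. Let $A$ be the event that any two of them differ in at least three positions. For $s\ne s'$, the products $Z_{s+c}Z_{s'+c}$, $c\in C$, are independent fair signs, because their larger indices are distinct. Hence

$$P(A^c)\le(T+\Delta)^2(\omega+1)^22^{-\omega}.$$

On $A$, the words $w_s$ and all their one-letter alterations are distinct. The $u_t$ are also distinct.

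*Imitation of the alternative.* Fix an input in $A$. With probability at least $(1-p)^{T+\Delta}$, no $w_s$ is marked. Condition on this event.

The true sign $Z_t$ is then never excluded. The sign $-Z_t$ is excluded with probability $1-(1-p)^\omega=\tau$. These events are independent over $t$, since different times use different altered words. Thus $g_t=Z_t$ with probability $\tau$, and $g_t=0$ otherwise. Since the $u_t$ are distinct, the $\phi_t$ are independent with laws $P_{Z_t}$.

Let $\chi$ be a level-$\alpha$ test. Let $E_\sigma$ refer to the alternative with $N(0,\sigma^2)$ noise added to each response. Averaging the level condition over the random choices gives

$$\alpha\ge(1-p)^{T+\Delta}E_\sigma[\chi 1_A].$$

As $\sigma\to0$, the convolved densities converge in $L^1$ to those of $P_{\pm1}$. This proves (2.2). ∎

In the next three lemmas $\Delta=o(T)$, so the blocks cover $T(1-o(1))$ times. Under (N), different blocks depend on disjoint sets of signs and are therefore independent.

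**LEMMA A.1.** *For each $T$, let $(M_b,G_b)$ be independent pairs, each consisting of a random variable and an event. Suppose that*

$$|M_b|\le\eta\ \text{ on }G_b,\qquad |E[M_b1_{G_b}]|\le\gamma_TP(G_b^c),\tag{A.1}$$

*where $\eta\to0$ and $\gamma_T\to\gamma$. If block $b$ is called regular on $G_b$, the probability of (2.3) has upper limit at most $\alpha$.*

*Proof.* It suffices to argue along subsequences. Put $p_b=P(G_b^c)$ and $\Lambda_T=-\sum_b\log(1-p_b)$, and suppose that $\Lambda_T\to\Lambda\in[0,\infty]$. All blocks are regular with probability $e^{-\Lambda_T}$, so we may assume $\Lambda<\log(1/\alpha)$.

Condition on $\bigcap_bG_b$. The $M_b$ remain independent, and their means satisfy

$$|m_b|\le\min\{\eta,\ \gamma_Tp_b/(1-p_b)\}.$$

Since $\sum_bp_b\le\Lambda_T$, at most $\Lambda_T/\sqrt\eta$ blocks have $p_b>\sqrt\eta$. Use the first bound for those blocks and the second for the rest. This gives

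$$\sum_b|m_b|\le\gamma\Lambda+o(1),\qquad \sum_bm_b^2\to0.$$

Suppose that $EQ\to v\in[0,\infty]$, and note that $\operatorname{Var}Q\le\eta^2EQ$. If $v>1$, then $P(Q\le1+\eta)\to0$.

If $v\le1$, then $Q\to v$ in probability, and Lindeberg's theorem gives $\sum_b(M_b-m_b)\Rightarrow N(0,v)$. The statistic in (2.3), less $\sum_bm_b$, therefore tends in law to $N(0,1)$. The unconditional rejection probability has upper limit at most

$$e^{-\Lambda}\Phi(\gamma\Lambda-z(\gamma))\le e^{-\Lambda}\Phi(H(\Lambda))=\alpha.\qquad∎$$

The lemma applies to every sequence of models satisfying (A.1), so the resulting size bound is uniform. Multiplying the test function by a factor tending to one gives level $\alpha$ for each $T$ without changing the limiting power.

**LEMMA A.2.** *Under* (N), *condition (A.1) holds in each of the following cases.*

(a) *$D=\{1,\dots,q\}$, regular blocks are defined as in Section 2, and $\gamma_T=\eta+\omega\|\psi_T\|_\infty$.*

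(b) *$D$ is arbitrary, $\psi_T$ takes values in $\{0,\pm\gamma/\omega\}$, and $\gamma_T=\gamma$. Here a block is called regular if all its $x_t$ are nonnegative and $M_b\le\eta$.*

*Proof.* (a) Reversing time if necessary, assume that $t$ sees no time beyond $t+\omega-1$. Let $t_0$ be the first time at which the block's partial sum leaves $[-\eta,\eta]$, with $t_0=\infty$ if it never does.

The event $\{t_0>t-\omega\}$ depends only on signs before time $t$. Also, $Y_t$ does not depend on $Z_t$. Hence the stopped sum

$$\widetilde M_b=\sum_{t\text{ in block }b}x_t1\{t_0>t-\omega\}$$

has mean zero. On $G_b$ it equals $M_b$. On $G_b^c$ it consists of a partial sum in $[-\eta,\eta]$ and at most $\omega$ further terms, so $|\widetilde M_b|\le\gamma_T$. This gives (A.1).

(b) We follow Feige's (2010) clique argument for the hat game. Let $B$ be the set of sign configurations at which some $x_t$ in the block is negative.

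Consider a pair $(\mathbf z,t)$ with $\mathbf z\notin B$ and $x_t(\mathbf z)>0$. Flipping sign $t$ leaves $Y_t$ unchanged, so it produces $\mathbf z'\in B$ with $x_t(\mathbf z')<0$.

Suppose that two such pairs, with times $s\ne t$, produce the same $\mathbf z'$. Then $x_s(\mathbf z')<0$, while flipping sign $t$ in $\mathbf z'$ makes $x_s$ nonnegative. So $s$ sees $t$, and by symmetry $t$ sees $s$.

Each $\mathbf z'$ therefore arises from at most $\omega$ pairs. All configurations are equally likely, so $E[M_b1_{B^c}]\le\gamma P(B)$. Since $G_b\subset B^c$ and $M_b\ge0$ on $B^c$, (A.1) follows. ∎

**LEMMA A.3.** *Suppose that the $x_t$ are i.i.d., $\|\psi_T\|_\infty\to0$, $TEx_t\to m\in\mathbb R$ and $TEx_t^2\to v\le1$. In case* (b) *of Lemma A.2, suppose also that $x_t\ge0$ almost surely. If $\eta\to0$ slowly enough, the probability of (2.3) tends to $\Phi(m-z(\gamma))$.*

*Proof.* Let $M_b^*$ be the largest absolute partial sum in block $b$. Doob's inequality gives

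$$E(M_b^*)^4=O\big((L/T)^2+\|\psi_T\|_\infty^2L/T\big).$$

Thus $\sum_bE(M_b^*)^4\to0$. It follows that $\max_bM_b^*\to0$ in probability and $\operatorname{Var}Q\to0$, while $EQ\to v$.

For slowly decreasing $\eta$, the first two conditions in (2.3) therefore hold with probability tending to one. By Lindeberg's theorem, the statistic tends in law to $N(m,1)$. ∎

The function $H$ is increasing and convex, because it is the inverse of the increasing concave function $\log\Phi-\log\alpha$. Taking $\gamma=H'(\Lambda)$ shows that

$$\sup_{\gamma>0}\Phi(\gamma\Lambda-z(\gamma))=\min\{1,\alpha e^\Lambda\}\tag{A.2}$$

for $\Lambda<\log(1/\alpha)$. The identity extends to larger $\Lambda$ by monotonicity.

**PROOF OF THEOREM 2.2.** (i) Norms and inner products below refer to $N(0,1)$. Write $\iota(y)=y$.

*Attainable power.* Let $\psi$ be odd and bounded with $\|\psi\|_2\le1$, and take $\psi_T=\psi/\sqrt T$. Under (2.1),

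$$E[Z_t\psi(Y_t)]=E\psi(a+e)=a\langle\psi,\iota\rangle+O(a^2),\qquad E\psi(Y_t)^2\to\|\psi\|_2^2.$$

Lemmas A.1, A.2(a) and A.3 give

$$\liminf\Pi_T(a)\ge\Phi\big(\theta\langle\psi,\iota\rangle-z(\kappa\|\psi\|_\infty)\big).\tag{A.3}$$

If $\kappa=0$, let $\psi\to\iota$ in $L^2$ and use $z(0)=-\Phi^{-1}(\alpha)$. This gives the parametric power. The Neyman–Pearson lemma for the null model $\phi=0$, $\sigma=1$ gives the matching upper bound. From now on let $\kappa>0$.

*Upper bound.* Let $\mathcal R$ be the convex set of odd $r\in L^2$ with $\|r\|_1<\kappa\log(1/\alpha)$. For bounded $r\in\mathcal R$, let $P_{\pm1}$ have densities $1\pm r/\sqrt T$ relative to $N(0,1)$. Their total variation distance is $\|r\|_1/\sqrt T$. By Theorem 2.1, any level-$\alpha$ test rejects this auxiliary model with probability at most

$$\alpha\exp(\|r\|_1/\kappa)+o(1).$$

The auxiliary model and (2.1) are local alternatives to the same i.i.d. model. They are differentiable in quadratic mean, with scores $Z_tr(Y_t)$ and $\theta Z_tY_t$. By local asymptotic normality (van der Vaart 1998, Chapters 7 and 25), their log likelihood ratio tends under the auxiliary model to $N(-\delta^2/2,\delta^2)$, where $\delta=\|\theta\iota-r\|_2$. The Neyman–Pearson lemma now gives

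$$\limsup\Pi_T(a)\le\Phi\big(\|\theta\iota-r\|_2+H(\|r\|_1/\kappa)\big).\tag{A.4}$$

Truncation extends (A.4) to all $r\in\mathcal R$.

*The bounds agree.* For $r\in\mathcal R$ and odd $\psi$ with $\|\psi\|_2\le1$, put

$$J(\psi,r)=\langle\psi,\theta\iota-r\rangle+H(\|r\|_1/\kappa).$$

The set of such $\psi$ is convex and weakly compact. The function $J$ is affine and weakly continuous in $\psi$, and convex and continuous in $r$. Under these conditions Sion's (1958) minimax theorem gives $\sup_\psi\inf_rJ=\inf_r\sup_\psi J$.

Now $\sup_\psi J$ is the argument of $\Phi$ in (A.4). By $L^1$–$L^\infty$ duality, $\inf_rJ$ is the argument of $\Phi$ in (A.3) if $\psi$ is essentially bounded, and is $-\infty$ otherwise. So $\Pi_T(a)$ converges to the infimum of the right side of (A.4).

*Evaluation.* Let $\psi_c$ be $\theta\iota$ clipped to $[-c,c]$, and put $r_c=\theta\iota-\psi_c$. The choice $r=0$ corresponds to $c=\infty$. If $\|r\|_1\ge\theta\|\iota\|_1$, then $r_0$ is at least as good as $r$.

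In the remaining case, choose $c$ with $\|r_c\|_1=\|r\|_1$. Then

$$\langle\psi_c,r_c-r\rangle\ge c\|r_c\|_1-c\|r\|_1=0,$$

so $\|\theta\iota-r\|_2\ge\|\psi_c\|_2$. This proves (2.4).

For large $c$, the derivative of the bracket in (2.4) is

$$P(\theta|e|>c)\left\{\frac c{\|\psi_c\|_2}-\frac{H'(\|r_c\|_1/\kappa)}\kappa\right\}>0.$$

The infimum is therefore strictly below the value $\theta+\Phi^{-1}(\alpha)$ at $c=\infty$.

(ii) Here $a\to0$ and $\tau=2\Phi(a)-1$, so $T\tau/\omega\to\Lambda:=h\sqrt{2/\pi}$. Theorem 2.1 gives the upper bound.

For the lower bound take $\psi_T(y)=\gamma\operatorname{sign}(y)/\omega$. Then $TEx_t\to\gamma\Lambda$ and $TEx_t^2\to0$. Apply Lemmas A.1, A.2(a) and A.3, and optimize over $\gamma$ using (A.2). ∎

**PROOF OF THEOREM 2.3.** Since $\omega\le\Delta+1=o(T)$, we have $a\to0$. The total variation distance is $\tau=a$, so Theorem 2.1 gives the upper bound.

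For the lower bound take

$$\psi_T(y)=\frac\gamma\omega\operatorname{sign}(y)\,1\{|y|>1-a\}.$$

Under (2.1), $x_t$ equals $\gamma/\omega$ with probability $a$ and is zero otherwise. Hence $TEx_t\to\gamma h$ and $TEx_t^2\to0$. Apply Lemmas A.1, A.2(b) and A.3, followed by (A.2). ∎

**PROOF OF THEOREM 2.4.** We drop the subscript $j$.

*Bounds on the polynomial.* This step is the standard induction associated with the Lovász local lemma; see Scott and Sokal (2005). Let $|w_t|\le\lambda$ for all $t$. Let $\mathcal P_B$ be the polynomial of the subgraph on $B$. Let $N_t$ consist of $t$ and its neighbours, so that $|N_t|\le2d$.

We claim that $\mathcal P_B>0$ and $|\mathcal P_B/\mathcal P_{B\setminus\{t\}}-1|\le2\lambda$ for all $t\in B$. Use induction on $|B|$ and the identity

$$\mathcal P_B=\mathcal P_{B\setminus\{t\}}+w_t\mathcal P_{B\setminus N_t}.$$

Removing the neighbours of $t$ one at a time gives

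$$0<\mathcal P_{B\setminus N_t}/\mathcal P_{B\setminus\{t\}}\le(1-2\lambda)^{-2d}\le2,$$

which proves the claim.

The same telescoping shows that

$$\partial_t\log\mathcal P_B=\mathcal P_{B\setminus N_t}/\mathcal P_B\in[1/2,2],\qquad t\in B.$$

Put $\rho_t=\partial_t\log\mathcal P$. Then $\partial_s\log\rho_t$ is a difference of two numbers in $[0,2]$. Consequently

$$1/2\le\rho_t\le2,\qquad|\partial_s\rho_t|\le4.\tag{A.5}$$

(i) Assume (N). Every nonempty set $I$ containing no edge has a member $t$ that no other member sees. For consecutive lags, take the last member if $\omega=j$ and the first otherwise. For the general graph, any member will do.

The product $\prod_{s\in I}W_s$ is then $Z_t$ times a function of the other signs, so it has mean zero. Hence each of $\mathcal P(\pm\lambda W)$ is positive with mean one. Markov's inequality gives the first assertion.

For the second assertion, expand

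$$W_t=\sum_S\widehat W_t(S)\prod_{s\in S}Z_s.$$

If $\widehat W_t(S)\ne0$, then $t\in S$ and $t$ sees every other member of $S$. For fixed $S$, all such $t$ see one another, so there are at most $\omega$ of them. Parseval's identity and the Cauchy–Schwarz inequality give

$$E\Big(\sum_tW_t\Big)^2=\sum_S\Big(\sum_t\widehat W_t(S)\Big)^2\le\omega\sum_tEW_t^2\le\omega T.$$

(ii) Changing the sign of $\psi$ if necessary, assume that $\mu=EW_t>0$. The variable $W_t$ is independent of the family of all $W_s$ with $s\notin t+D_*-D_*$. At most $k^2$ coordinates are left out of that family.

For $0\le u\le1$, setting those coordinates to zero changes $\rho_t(u\lambda W)$ by at most $4k^2\lambda$, by (A.5). Therefore

$$E\log\mathcal P(\lambda W)=\lambda\int_0^1\sum_tE[W_t\rho_t(u\lambda W)]\,du\ge\lambda T(\mu/2-4k^2\lambda).$$

Changing one term $U_t^\top\beta+e_t$ alters $\log\mathcal P(\lambda W)$ by at most $4\lambda$. Changing $V_s$ alters it by at most $4\lambda n_s$, where $n_s$ counts the $W_t$ involving $V_s$. Since $n_s\le k$ and $\sum_sn_s\le kT$, the squares of all these bounds sum to at most $32k^2\lambda^2T$.

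By the bounded differences inequality, $\log\mathcal P(\lambda W)$ falls more than $4k\lambda\sqrt{T\ell}$ below its mean with probability at most $e^{-\ell}$. Outside that event, using $\lambda^2T\le\ell$,

$$\log\mathcal P(\lambda W)\ge\lambda T\mu/2-4k^2\ell-4k\ell\ge\ell,$$

because (2.5) says that $\lambda T\mu\ge18k^2\ell$. The final assertions follow from a union bound over $j\in D$. ∎

## References

Aronow, P. M. (2012). A general method for detecting interference between units in randomized experiments. *Sociol. Methods Res.* 41, 3–16.

Athey, S., Eckles, D. and Imbens, G. W. (2018). Exact p-values for network interference. *J. Amer. Statist. Assoc.* 113, 230–240.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Bojinov, I. and Shephard, N. (2019). Time series experiments and causal estimands: exact randomization tests and trading. *J. Amer. Statist. Assoc.* 114, 1665–1682.

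Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Statist. Soc. B* 80, 551–577.

Cheng, B. and Tong, H. (1992). On consistent nonparametric order determination and chaos. *J. R. Statist. Soc. B* 54, 427–449.

Ebert, T. (1998). *Applications of Recursive Operators to Randomness and Complexity.* PhD thesis, University of California, Santa Barbara.

Fan, Y. and Li, Q. (1996). Consistent model specification tests: omitted variables and semiparametric functional forms. *Econometrica* 64, 865–890.

Feige, U. (2010). On optimal strategies for a hat game on graphs. *SIAM J. Discrete Math.* 24, 782–791.

Gao, J. *Model Selection in Nonparametric and Semiparametric Time Series Regression.* Lecture notes, University of Western Australia.

Gao, J. and Tong, H. (2004). Semiparametric non-linear time series model selection. *J. R. Statist. Soc. B* 66, 321–336.

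Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36, 1753–1758.

Lenstra, H. W. and Seroussi, G. (2002). On hats and other covers. *Proc. IEEE Int. Symp. Inform. Theory.*

Liu, J. and Zhong, L. (2026). Randomization tests in switchback experiments. arXiv:2602.23257.

Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118, 1151–1261.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 1514–1538.

Shi, J. and Shah, R. D. (2026). Conditional independence testing in time series. arXiv:2609.20772.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8, 171–176.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
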